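# THE CRITICAL DIMENSION FOR ESTIMATING THE PARAMETERS OF AN ORNSTEIN–UHLENBECK SHEET

Claude

*Autonomous unpublished manuscript*

The three parameters of a Gaussian field with multiplicative Ornstein–Uhlenbeck covariance can be recovered from one realization on a square, but not from one on a line segment. We find the dimension at which the change occurs. Every compact planar set of Hausdorff dimension greater than $\sqrt{17}-3=1.123\ldots$ identifies all three parameters, and the maximum likelihood estimators are strongly consistent under designs that fill such a set at a mild rate. On an explicit set of dimension exactly $\sqrt{17}-3$, none of the three can be estimated consistently. For packing dimension and upper box dimension the critical value is $6/5$. Correspondingly, maximum likelihood is strongly consistent for all designs of $N$ points at mutual distances at least $N^{-\beta}$ when $\beta<5/6$, and the number $5/6$ cannot be increased.

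*AMS subject classifications.* Primary 62F12; secondary 60G60, 60G30, 28A78.

*Key words and phrases.* Gaussian random fields, identifiability, equivalence of measures, Hausdorff dimension, separation distance, consistency.

## 1. Introduction

Gaussian fields whose covariance factors over the coordinates have been a standard model for the output of computer codes since Sacks, Welch, Mitchell and Wynn (1989). The simplest one with two inputs is the Ornstein–Uhlenbeck sheet. This is the zero-mean Gaussian field $X$ on $[0,1]^2$ with covariance

$$\Gamma_\theta(x,x')=\sigma^2\exp\{-\lambda|s-s'|-\mu|t-t'|\},\qquad x=(s,t),\ x'=(s',t'),\tag{1.1}$$

where $\theta=(\lambda,\mu,\sigma^2)\in(0,\infty)^3$.

What a single realization reveals about $\theta$ depends on where it is observed. Along a line segment $X$ is an ordinary Ornstein–Uhlenbeck process, for which only the product of the variance and the inverse range can be estimated consistently [Ibragimov and Rozanov (1978), Ying (1991)]. For complete lattices in the square, Ying (1993) proved that the maximum likelihood estimators of all three parameters are strongly consistent and asymptotically normal. His Remark 2 draws attention to this dependence of identifiability on dimension. Van der Vaart (1996) showed that the estimators are efficient, and Loh (2005) treated a smoother product covariance. These analyses rest on the Kronecker form of the covariance matrix on a lattice. Baran and Stehlík (2015) studied designs on monotone sets, where the sheet reduces to a Markov process in one variable.

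For isotropic Matérn fields, variance and range cannot be separated in dimensions up to three [Zhang (2004)], but can be in dimensions above four [Anderes (2010)] and in dimension four [Pillai (2026)]. Castruccio (2026a, b) developed a general theory for spectral densities with power-law expansions. Its singularity theorem assumes a domain with nonempty interior, and it excludes separable models such as (1.1).

We ask where, between dimensions one and two, the parameters of (1.1) become identifiable. That is, how large must the dimension of a set $E$ be to guarantee that observing $X$ on $E$ determines $\theta$? We know of no earlier treatment of this question. One might guess that the answer is 1, since a set of larger dimension must revisit thin horizontal and vertical strips many times. One might also guess 2, since a set of smaller dimension need not contain even a $2\times2$ lattice. The answer is $\sqrt{17}-3$ for Hausdorff dimension and $6/5$ for packing dimension.

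Section 2 sets up a measure of discrepancy between two parameter values. Section 3 states the results on Hausdorff dimension, and Section 4 proves them. Section 5 treats designs of which only the separation distance is known, and obtains the value $6/5$.

## 2. Notation and assumptions

We write $u=|s-s'|$ and $v=|t-t'|$. Parameters range over a compact set $\Theta\subset(0,\infty)^3$, and $C$ denotes positive constants that may depend on $\Theta$. For two parameter values put

$$d_1=\tilde\sigma^2\tilde\lambda-\sigma^2\lambda,\qquad d_2=\tilde\sigma^2\tilde\mu-\sigma^2\mu,\qquad d_3=\tilde\sigma^2\tilde\lambda\tilde\mu-\sigma^2\lambda\mu .$$

Since $\theta$ is a smooth function of the three products,

$$|\theta-\tilde\theta|\le C(|d_1|+|d_2|+|d_3|).\tag{2.1}$$

The function $e^{-\lambda|y|}+\lambda|y|$ is twice continuously differentiable. Hence

$$\begin{aligned}\Gamma_{\tilde\theta}-\Gamma_\theta={}&-d_1u-d_2v+g_1(s-s')+g_2(t-t')\\&+\tilde\sigma^2(1-e^{-\tilde\lambda u})(1-e^{-\tilde\mu v})-\sigma^2(1-e^{-\lambda u})(1-e^{-\mu v}),\end{aligned}\tag{2.2}$$

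where $g_1,g_2$ have $C^2[-1,1]$ norms at most $C$. The second line equals $d_3uv+O(uv(u+v))$.

Let $\mathcal H$ be the completion of the smooth functions on $[0,1]^2$ under the norm given by $\|f\|^2=\int(f^2+f_s^2+f_t^2+f_{st}^2)$. For smooth $f$ and points $x,x'$ in a rectangle $I\times J$,

$$|f(x)-f(x')|^2\le 2u\int_I\sup_t f_s^2\,ds+2v\int_J\sup_s f_t^2\,dt .\tag{2.3}$$

Each of these integrals, taken over $[0,1]$, is at most $2\|f\|^2$.

For finitely supported signed measures $w,w'$ and a kernel $Q$, write

$$w(f)=\int f\,dw,\qquad \|w\|_*=\sup_{\|f\|\le1}|w(f)|,\qquad Q(w,w')=\iint Q\,dw\,dw'.$$

The reproducing kernel space of $e^{-\lambda|s-s'|}$ on $[0,1]$ has squared norm

$$\frac1{2\lambda}\int_0^1(g'^2+\lambda^2g^2)+\frac{g(0)^2+g(1)^2}2 .$$

Tensor products preserve inequalities between Hilbert norms, so

$$C^{-1}\|w\|_*^2\le\Gamma_\theta(w,w)\le C\|w\|_*^2,\qquad \Gamma_{\tilde\theta}(w,w)\le e^{C|\theta-\tilde\theta|}\,\Gamma_\theta(w,w).\tag{2.4}$$

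For $E\subset[0,1]^2$ define

$$\|Q\|_E^2=\sup\sum_{i,j}Q(w_i,w_j)^2,\qquad D_E(\theta,\tilde\theta)=\|\Gamma_{\tilde\theta}-\Gamma_\theta\|_E .$$

The supremum is over finite families of finitely supported signed measures on $E$ such that $\sum_iw_i(f)^2\le\|f\|^2$ for all $f\in\mathcal H$. Two bounds follow from the definition. For measures $w_i$ on $E$,

$$\sum_iw_i(f)^2\le\Lambda\|f\|^2\ \text{ for all }f\quad\Longrightarrow\quad\sum_iQ(w_i,w_i)^2\le\Lambda^2\|Q\|_E^2.\tag{2.5}$$

If $Q$ agrees on $E\times E$ with an element $Q^+$ of the Hilbert tensor product $\mathcal H\otimes\mathcal H$, then

$$\|Q\|_E\le\|Q^+\|_{\mathcal H\otimes\mathcal H}.\tag{2.6}$$

For a finite set $S$, $\|Q\|_S$ is the Frobenius norm of $G^{-1/2}QG^{-1/2}$, where $G$ is the matrix of the form $\|w\|_*^2$ on $S$. Let $\chi_i$ be the eigenvalues of $\Gamma_\theta^{-1}\Gamma_{\tilde\theta}$ on $S$. By (2.4) they lie in $[C^{-1},C]$, and $\sum(\chi_i-1)^2$ is within constant factors of $D_S^2$. The Hellinger affinity of the two laws of $X|_S$ therefore satisfies

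$$e^{-CD_S^2}\le\prod_i\Big(\frac{2\sqrt{\chi_i}}{1+\chi_i}\Big)^{1/2}\le e^{-D_S^2/C}.\tag{2.7}$$

The affinity of the laws of $X|_E$ is the infimum of these affinities over finite $S\subset E$. Two Gaussian laws are either equivalent or mutually singular, by the Feldman–Hájek theorem [cf. Ibragimov and Rozanov (1978), Chapter III]. Thus the two laws of $X|_E$ are equivalent if $D_E<\infty$ and singular if $D_E=\infty$. We call $E$ *identifying* if they are singular whenever $\theta\ne\tilde\theta$.

Finally, a design $S_N$ is a nonrandom set of $N$ points of $[0,1]^2$. Designs need not be nested. The true parameter is $\theta_0$. The estimator $\hat\theta_N$ maximizes the likelihood of $X|_{S_N}$ over $K\times(0,\infty)$, where $K\subset(0,\infty)^2$ is a fixed compact set containing $(\lambda_0,\mu_0)$.

## 3. Identifiability and consistency

Let $\alpha_*=\sqrt{17}-3$, the positive root of $\alpha^2+6\alpha=8$. The first theorem shows that any larger dimension suffices, and the second that $\alpha_*$ itself does not.

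**THEOREM 1.** *Every compact set $E\subset[0,1]^2$ of Hausdorff dimension greater than $\alpha_*$ is identifying. Moreover, let $r_N=\sup_{x\in E}\operatorname{dist}(x,S_N)$, and suppose that*

$$r_N(\log N)^j\to0\quad\text{for every }j.\tag{3.1}$$

*Then $\hat\theta_N-\theta_0=O(r_N^\kappa)$ a.s. for some $\kappa>0$.*

**THEOREM 2.** *There is a compact set $E_*\subset[0,1]^2$ of Hausdorff dimension $\alpha_*$ such that the laws of $X|_{E_*}$ under $\theta$ and $\tilde\theta$ are equivalent if and only if*

$$\sigma^2\lambda=\tilde\sigma^2\tilde\lambda\quad\text{and}\quad\sigma^2\mu=\tilde\sigma^2\tilde\mu .$$

*In particular, none of $\lambda$, $\mu$, $\sigma^2$ can be estimated consistently from observations on $E_*$.*

**REMARK 1.** Dimension alone does not decide the matter for small sets. The diagonal of the square is not identifying. The boundary of the square is: quadratic variations along two adjacent sides give $\sigma^2\lambda$ and $\sigma^2\mu$, and the covariation of the top and bottom sides gives $\sigma^2\lambda e^{-\mu}$.

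**REMARK 2.** The following picture guides the proofs. Locally, $X$ resembles a Brownian motion in $s$, plus one in $t$, plus a much smaller Brownian sheet. Only the sheet carries $\sigma^2\lambda\mu$. On a lattice, double differences remove the two Brownian motions exactly. On a general set we use alternating sums along closed paths whose steps are nearly horizontal and nearly vertical. The signal in such a sum is the area enclosed, and the noise comes from the misalignment of the steps. Paths of this kind are the classical obstruction to writing a function on $E$ as $g(s)+h(t)$; see Sternfeld (1989).

**REMARK 3.** The set $E_*$ meets each horizontal or vertical line at most once. Its two coordinates are built from the same binary digits read in different orders. The reordering exchanges a pair of complementary Beatty sequences.

**REMARK 4.** Condition (3.1) is mild, since $r_N=O(N^{-1/2})$ can always be achieved. The design may contain arbitrarily close points, and points outside $E$. For $E=[0,1]^2$ it covers nonlattice designs of the kind asked about in Remark 6 of Ying (1993). Our proof gives neither the value of $\kappa$ nor a limiting distribution.

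## 4. Proofs of Theorems 1 and 2

Lemmas 1–6 lead to Theorem 1, and Lemma 7 supplies the examples.

The first lemma produces the closed paths. Its proof combines the edge-isoperimetric inequality for the cube, in the way it is used by Goldreich, Karloff, Schulman and Trevisan (2006), with the ball-growing argument of Awerbuch (1985). It is related to the rainbow cycle problem of Keevash, Mubayi, Sudakov and Verstraëte (2007).

Consider a finite bipartite multigraph with vertex set $V$, whose edges have colors and positive weights. Give the edges of a cycle alternating signs, allowing cycles of length two. Call the cycle *unbalanced* if the signs of the edges of some color have nonzero sum.

**LEMMA 1.** *Suppose that the edges of any one color at a vertex $y$ have total weight at most $m_y>0$. Put $m(B)=\sum_{y\in B}m_y$, and let $L\ge\log_2(m(V)/\min_y m_y)$. If the total edge weight exceeds $2Lm(V)$, there is an unbalanced cycle with at most $2L+3$ edges.*

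**PROOF.** Let $e(B)$ be the weight of the edges inside $B\subset V$. A *potential* on $B$ is a map $B\to\mathbb Z^{\text{colors}}$ whose left-minus-right difference along each edge inside $B$ is the unit vector of that edge's color. If $B$ has a potential, then

$$e(B)\le m(B)\log_2|B|.$$

Indeed, if $B$ contains an edge, some coordinate of the potential is nonconstant. Split $B$ into the set where that coordinate is smallest and the rest. All crossing edges have the same color, so they weigh at most $m(B')$, where $B'$ is the part with fewer vertices. Since $\log_2|B'|+1\le\log_2|B|$, the bound follows by induction.

Now suppose that all cycles with at most $2L+3$ edges are balanced. Let $B_j$ be the ball of radius $j$ about some vertex. There is $j\le L$ with $m(B_{j+1})\le2m(B_j)$. Define a potential along a breadth-first spanning tree of $B_{j+1}$. Every other edge inside $B_{j+1}$ closes a cycle with at most $2j+3$ edges, so it too has the required difference. As $|V|\le2^L$, the edges meeting $B_j$ weigh at most $e(B_{j+1})\le2Lm(B_j)$. Delete $B_j$ and repeat in the remaining graph. Summation bounds the total weight by $2Lm(V)$. □

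Lemmas 2–4 concern sequences, whose index we suppress. Each term comes with a number $n>0$, and $n\to\infty$. For $p,q\ge0$, a $(p,q)$*-cell* is a dyadic rectangle of width $2^{-\lfloor np\rfloor}$ and height $2^{-\lfloor nq\rfloor}$. Dyadic intervals are closed on the left and open on the right, except that the last one contains 1. We write $A\preceq B$, or $B\succeq A$, for $A\le2^{o(n)}B$. The $o(n)$ may depend on fixed exponents such as $p$ and $q$, but is uniform over cells and functions.

The next lemma is a two-parameter form of a pigeonholing device common in fractal geometry [cf. Keleti and Shmerkin (2019)].

**LEMMA 2.** *Let $\nu_0$ be a sequence of finitely supported probability measures on $[0,1]^2$. Along a subsequence there are probability measures $\nu\preceq\nu_0$ and a function $H$ on $[0,\infty)^2$ such that, for all $p,q$,*

$$\#\{(p,q)\text{-cells }R:\nu(R)>0\}\preceq2^{nH(p,q)},\qquad\max_{(p,q)\text{-cells }R}\nu(R)\preceq2^{-nH(p,q)}.\tag{4.1}$$

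*The function $H$ vanishes at the origin, is nondecreasing and 1-Lipschitz in each variable, and satisfies*

$$H(p,q)+H(p',q')\le H(p,q')+H(p',q)\qquad(p\le p',\ q\le q').\tag{4.2}$$

**PROOF.** Let $m=\lfloor n^{1/5}\rfloor$ and consider the grid $\{0,1/m,\dots,m\}^2$ of pairs $(p,q)$. Discard all cells at these scales whose $\nu_0$-mass is below $2^{-3mn}$. This removes mass at most $(m^2+1)^22^{-mn}=o(1)$.

Classify the remaining points by the integers $\lfloor-\log_2\nu_0(R)\rfloor$, where $R$ runs over the cells at grid scales that contain the point. There are at most $(3mn+1)^{(m^2+1)^2}=2^{o(n)}$ classes. Let $\nu$ be $\nu_0$ conditioned on a heaviest class.

For each $(p,q)$ consider three quantities, with logarithms to base 2: minus the logarithm of the largest cell mass, the Shannon entropy of the cell masses, and the logarithm of the number of charged cells. They are in nondecreasing order. At grid scales they differ by $o(n)$, because the charged cells have $\nu_0$-masses within a factor 2 of one another. Each quantity increases by an amount in $[0,1]$ when the width or the height is halved, so they differ by $o(n)$ at every fixed $(p,q)$.

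For the same reason, the entropies divided by $n$ converge along a subsequence to a function $H$ that is monotone and 1-Lipschitz in each variable. Inequality (4.2) holds because conditioning reduces entropy. □

We call $H$ the *profile* of $\nu$, and put

$$H_0(\rho)=H(\rho,\rho),\quad H_1(\rho)=H(\rho,0),\quad H_2(\rho)=H(0,\rho),\quad \underline H=\min(H_1,H_2).$$

When $H_0(\rho)>\rho$, define

$$\psi=\max\{p:H(p,\rho)=H_2(\rho)\},\qquad\phi=\max\{q:H(\rho,q)=H_1(\rho)\}.$$

Both are less than $\rho$, and (4.2) gives

$$H(\psi,\phi)\le H_1(\rho)+H_2(\rho)-H_0(\rho).\tag{4.3}$$

Call $p$ *admissible* if it is the largest solution of $H(p,\rho)=l$ for some level $l\in(H_2(\rho),H_0(\rho))$. Admissible values lie in $(\psi,\rho)$ and tend to $\psi$ as $l\downarrow H_2(\rho)$. They satisfy $H(p+\varepsilon,\rho)>H(p,\rho)$ for all $\varepsilon>0$ and, by (4.2),

$$H_1(p)\ge H_1(\psi)+l-H_2(\rho)>0.\tag{4.4}$$

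Admissible values of $q$ are defined symmetrically.

In Lemmas 3 and 4 we assume that $\nu$ has profile $H$ and is supported on a finite set $S$, that $\theta,\tilde\theta\in\Theta$, and that

$$D_S(\theta,\tilde\theta)\preceq1,\qquad H_0(\rho)>\rho.\tag{4.5}$$

Here $S$, $\theta$ and $\tilde\theta$ may vary along the sequence. In both proofs, $Q=\Gamma_{\tilde\theta}-\Gamma_\theta$.

**LEMMA 3.** *Under* (4.5), *we have $|d_1|+|d_2|\preceq2^{-n\tau(\rho)/2}$, where*

$$\tau(\rho)=H_0(\rho)+\min\{H_1(\psi)-H_2(\rho),\ H_2(\phi)-H_1(\rho)\}\ \ge\ H_0(\rho)-\rho .$$

**PROOF.** Fix admissible $p,q$ and $0<\varepsilon<\rho-\max(p,q)$. Put $\tau'=\min\{H_1(p),H_2(q)\}$.

Call a $(p,\rho)$-cell *wide* if it contains two atoms of $\nu$ at horizontal distance at least $2^{-n(p+\varepsilon)}$. In any other $(p,\rho)$-cell, the atoms lie in at most two $(p+\varepsilon,\rho)$-cells. By (4.1) and admissibility, the wide cells have total mass $1-o(1)$.

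Choose a maximal family of wide cells with pairwise disjoint projections on each axis. The horizontal and vertical strips through these cells cover all wide cells, and each strip has mass $\preceq2^{-n\tau'}$. So the family has $\succeq2^{n\tau'}$ members.

In its $i$th member take two atoms $x_i,x_i'$ as in the definition. Their coordinate distances satisfy $u_i\le2^{1-np}$ and $v_i/u_i\to0$, uniformly in $i$. Put $w_i=u_i^{-1/2}(\delta_{x_i}-\delta_{x_i'})$. By (2.3), $\sum_iw_i(f)^2\le8\|f\|^2$, while (1.1) gives

$$Q(w_i,w_i)=2d_1+2d_2v_i/u_i+O(u_i).$$

By (2.5), some $i$ has $|Q(w_i,w_i)|\preceq2^{-n\tau'/2}$. Since $\tau'\le p$, we obtain

$$|d_1|\le o(1)|d_2|+2^{-n\tau'/2+o(n)}.$$

Adding the symmetric inequality gives $|d_1|+|d_2|\preceq2^{-n\tau'/2}$. Now let the levels defining $p$ and $q$ increase to $H_0(\rho)$, and use (4.4). □

**LEMMA 4.** *Assume* (4.5). *Suppose also that $|d_3|\succeq1$ and $|d_1|+|d_2|\preceq2^{-n\tau/2}$ for some $\tau>0$. Then, with $h=H(\psi,\phi)$,*

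$$2\rho+2\underline H(\rho)+\min(h,\tau)\le2(\psi+\phi+h).\tag{4.6}$$

**PROOF.** By continuity it suffices to prove (4.6) with $\psi,\phi$ replaced by admissible $p,q$, and with $h=H(p,q)$. This $h$ is positive by (4.4). Fix $\varepsilon>0$ with

$$12\varepsilon<\min(p,\ q,\ \rho-p,\ \rho-q,\ h,\ \tau).\tag{4.7}$$

Call the $(p,q)$-cells *blocks* and the $(p+\varepsilon,q+\varepsilon)$-cells *colors*. Divide the colors into four classes by the parities of their row and column numbers. Let $\nu^\circ$ be the restriction of $\nu$ to a class of mass at least $1/4$.

*Step 1: contrasts.* Form a bipartite multigraph whose left vertices are the charged $(\rho,q)$-cells and whose right vertices are the charged $(p,\rho)$-cells. Each atom of $\nu^\circ$ is an edge joining the two cells that contain it. Its weight is its mass, and its color is the color that contains it.

For left vertices let $m_y$ be the largest $\nu$-mass of a $(\rho,q+\varepsilon)$-cell. For right vertices use $(p+\varepsilon,\rho)$-cells. Then $m_y\ge2^{-2n\rho}$. By (4.1) and admissibility, $m(V)$ is exponentially small in $n$. So Lemma 1 applies with $L=2n\rho$ as long as the total weight exceeds $1/8$.

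Take a cycle given by Lemma 1, subtract its smallest edge weight from all its edge weights, delete the edges of weight zero, and repeat. The process ends, since each round deletes an edge. Regard each cycle $z$ as a signed measure with masses $\pm1$. We obtain numbers $a_z>0$ such that $\sum_za_z|z|\le\nu^\circ$, and the measure $\sum_za_z|z|$ has mass at least $1/8$.

Each cycle lies in a single block and has $O(n)$ edges. By (4.1), there is therefore a family $\mathcal R$ of $\succeq2^{nh}$ blocks in each of which $\sum a_z\succeq2^{-nh}$. A block contains at most $4\cdot2^{2n\varepsilon}$ colors, and every cycle is unbalanced. Hence each $R\in\mathcal R$ contains a color $B$ for which

$$w_R=\sum_{z\text{ in }R}a_z\operatorname{sign}(z(B))\,z$$

satisfies

$$|w_R|\le\nu^\circ|_R,\qquad w_R(B)\succeq2^{-n(h+2\varepsilon)}.\tag{4.8}$$

Since signs alternate along cycles, $w_R$ gives mass zero to every $(\rho,0)$-cell and every $(0,\rho)$-cell.

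*Step 2: enclosed area.* Let $\bar x$ be the lower left corner of the $(\rho,\rho)$-cell of $x$, and let $\bar w_R$ be the image of $w_R$ under $x\mapsto\bar x$. Both marginals of $\bar w_R$ vanish. Consequently $F_R(s,t)=\bar w_R([0,s]\times[0,t])$ vanishes off $R$, and

$$\bar w_R(f)=\int f_{st}F_R,\qquad\iint uv\,d\bar w_R\,d\bar w_R=4\int F_R^2.\tag{4.9}$$

For the second identity, insert $|s-s'|=\int_0^1(1_{\{s\le y\}}-1_{\{s'\le y\}})^2dy$ and its analogue for $t$. Only the terms involving all four coordinates survive.

Apply the first identity to a product of two trapezoidal functions that equals 1 on $B$ and falls to 0 across the adjacent colors. This product vanishes on the other colors of the parity class. Thus $w_R(B)^2\le4\operatorname{area}(B)^{-1}\int F_R^2$. Together with (4.8) and $|F_R|\le\nu(R)$, this gives

$$2^{-6n\varepsilon}T\preceq\int F_R^2\preceq T,\qquad T=2^{-n(p+q+2h)}.\tag{4.10}$$

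*Step 3: a bound for the whole family.* The blocks are disjoint, so (4.9) and (4.10) give $\sum_R\bar w_R(f)^2\preceq T\|f\|^2$. Put $T'=2^{-n(h+\rho+\underline H(\rho))}$. By the Cauchy–Schwarz inequality, (2.3) and (4.1),

$$\sum_R\{w_R(f)-\bar w_R(f)\}^2\le\max_R\nu(R)\int\{f(x)-f(\bar x)\}^2d\nu(x)\preceq T'\|f\|^2 .$$

Hence the $w_R$ satisfy the hypothesis of (2.5) with $\Lambda\preceq T+T'$. By (4.5), some $R\in\mathcal R$ has

$$|Q(w_R,w_R)|\preceq2^{-nh/2}(T+T').\tag{4.11}$$

*Step 4: evaluation.* We integrate the terms of (2.2) against $w_R\otimes w_R$. Let $G_R$ be the distribution function of the first marginal of $w_R$. Then $\iint u\,dw_Rdw_R=-2\int G_R^2$. Testing $w_R$ against a primitive of $G_R$ gives $\int G_R^2\le2\|w_R\|_*^2\le2\Lambda$. The same holds for $v$. So the terms in $d_1$ and $d_2$ contribute $\preceq2^{-n\tau/2}(T+T')$ in absolute value.

Since $\bar w_R$ has zero marginals, $g_1(s-s')$ may be replaced by

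$$g_1(s-s')-g_1(\bar s-s')-g_1(s-\bar s')+g_1(\bar s-\bar s')=O(2^{-2n\rho}),$$

and likewise $g_2$. On $R\times R$, the second line of (2.2) equals

$$d_3|\bar s-\bar s'||\bar t-\bar t'|+O\big((2^{-n\rho}+2^{-n(p+q)})(2^{-np}+2^{-nq})\big).$$

By (4.7), these error terms multiplied by $\nu(R)^2$ are $\preceq2^{-12n\varepsilon}T$. The main term integrates to $4d_3\int F_R^2$. Comparing with (4.10) and (4.11),

$$2^{-6n\varepsilon}T\preceq2^{-n\min(h,\tau)/2}(T+T')+2^{-12n\varepsilon}T .$$

By (4.7) again, the multiples of $T$ on the right are exponentially smaller than the left side. The remaining term gives

$$p+q+2h+6\varepsilon\ge h+\rho+\underline H(\rho)+\tfrac12\min(h,\tau).$$

Let $\varepsilon\to0$. □

The number $\alpha_*$ appears when (4.6) is imposed at all scales at once.

**LEMMA 5.** *Let $H$ be a profile and $\alpha>1$. Suppose that for every $\rho>0$,*

$$H_0(\rho)\ge\alpha\rho\qquad\text{and}\qquad2\rho+2\underline H(\rho)\le2(\psi+\phi)+H(\psi,\phi).\tag{4.12}$$

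*Then $\alpha\le\alpha_*$.*

**PROOF.** We first find nondecreasing 1-Lipschitz functions $U,V$, vanishing at 0, such that

$$U+V=H_0,\qquad U(p)+V(q)\le H(p,q)\quad\text{for all }p,q.\tag{4.13}$$

This is the greedy construction of Edmonds (1970). On a grid of mesh $\eta$, let $U$ and $V$ be piecewise linear, with increments over $[z,z+\eta]$ equal to

$$H(z+\eta,z)-H(z,z)\qquad\text{and}\qquad H(z+\eta,z+\eta)-H(z+\eta,z),$$

respectively. Then $U+V=H_0$ at grid points. Moving from the diagonal to $(p,q)$ by increasing the larger coordinate, and using (4.2) at each step, gives the inequality in (4.13) at grid points. Let $\eta\to0$ and apply the Arzelà–Ascoli theorem.

By (4.3) and (4.12), $2(\psi+\phi)\ge(2+\alpha)\rho-|H_1(\rho)-H_2(\rho)|$. Put $x=\psi+\rho-H_2(\rho)$ and $y=\phi+\rho-H_1(\rho)$. Since $H_1(\rho),H_2(\rho)\le\rho$, this inequality, (4.13) and the Lipschitz property give

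$$U(x)+V(\rho)\le\rho,\qquad U(\rho)+V(y)\le\rho,\qquad x+y\ge(1+\alpha/2)\rho.\tag{4.14}$$

Because $U(\rho)+V(\rho)\ge\alpha\rho>\rho$, any $x,y$ satisfying (4.14) are less than $\rho$.

Suppose that $\alpha>\alpha_*$. Replace $U(z)$ by $(U(z)+\varepsilon z)/(1+2\varepsilon)$, and likewise $V$, with $\varepsilon$ small. This preserves (4.14), and $(U+V)(\rho)\ge\alpha\rho$ still holds with a slightly smaller $\alpha>\alpha_*$. Now $U$ and $V$ are increasing homeomorphisms of $[0,\infty)$. We may therefore enlarge $x$ and $y$ to the continuous functions of $\rho$ defined by

$$U(x)=\rho-V(\rho),\qquad V(y)=\rho-U(\rho).\tag{4.15}$$

They satisfy (4.14), so both lie in $(\rho/2,\rho)$.

Let $W=V-U$. Adding the equations in (4.15) gives

$$(4-2\alpha)\rho\ge2U(x)+2V(y)\ge\alpha(x+y)-W(x)+W(y).$$

Therefore

$$W(x)-W(y)\ge c\rho,\qquad c=\tfrac12(\alpha^2+6\alpha-8)>0.\tag{4.16}$$

In particular $x\ne y$ for every $\rho>0$. By continuity, and after exchanging $U$ and $V$ if necessary, $x<y$ for every $\rho>0$.

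Subtracting the equations in (4.15) now gives $W(\rho)=V(y)-U(x)>W(y)$, where $y<\rho$. So the minimum of $W$ on an interval $[0,R]$ cannot be attained at a positive point. Hence $W\ge0$.

On the other hand, $\rho\mapsto x$ maps onto $(0,\infty)$. By (4.16), for every $z>0$ there is $z'>z$ with $W(z')\le W(z)-cz$. Iteration shows that $W$ is unbounded below, a contradiction. □

**LEMMA 6.** *There is a compact set $\Theta$, depending only on $K$ and $\theta_0$, with the following property. Suppose that for large $N$ we have $D_{S_N}(\theta_0,\theta)\ge\log N$ whenever $\theta\in\Theta$ and $|\theta-\theta_0|\ge\varepsilon_N$. Then a.s. $|\hat\theta_N-\theta_0|<\varepsilon_N$ for all large $N$.*

**PROOF.** Let $Y$ be the data vector. The variable $Y^T\Gamma_{\theta_0}^{-1}Y$ is $\chi^2_N$, so a.s. it lies in $[N/2,2N]$ for all large $N$. Since $\hat\sigma^2=Y^T\Gamma^{-1}_{(\hat\lambda,\hat\mu,1)}Y/N$, (2.4) then places $\hat\theta_N$ in a fixed compact set $\Theta\ni\theta_0$. It also shows that the loglikelihood is Lipschitz on $\Theta$ with constant $CN$.

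Take an $N^{-2}$-net, with $O(N^6)$ points, in $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon_N\}$. If $\hat\theta_N$ belongs to this set and $N$ is large, the likelihood ratio of some net point to $\theta_0$ is at least $1/4$. Apply Markov's inequality to the square root of each ratio and use (2.7). The probability of this event is at most $CN^6\exp\{-(\log N)^2/C\}$, which is summable. □

We turn to the examples. Put $\ell_j=2^{-j}(j+1)^{-4}$ for $j\ge0$. For an involution $\pi$ of the positive integers, let $E_\pi$ be the compact set of points

$$s=\sum_{j\ge1}\omega_j(\ell_{j-1}-\ell_j),\qquad t=\sum_{j\ge1}\omega_{\pi(j)}(\ell_{j-1}-\ell_j),\qquad\omega_j\in\{0,1\}.$$

Let $\nu_\pi$ be the law of $(s,t)$ when the digits $\omega_j$ are independent and fair. Let $s_j,t_j$ be the $j$th partial sums. The pair $(s_j,t_k)$ is uniformly distributed on $2^{M(j,k)}$ values, where

$$M(j,k)=\#\big(\{1,\dots,j\}\cup\{\pi(1),\dots,\pi(k)\}\big).$$

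If $s_m\ne s_m'$, then

$$|s-s'|\ge\zeta_m:=\ell_{m-1}-2\ell_m\ge2^{-m}(m+1)^{-5},\tag{4.17}$$

and the same holds for $t$.

**LEMMA 7.** *Let $1<\gamma<2$, and suppose that for all $j,k\ge1$,*

$$\pi(j)\le\gamma j+2,\qquad M(j,k)\ge2(\gamma-1)(j+k)-2.\tag{4.18}$$

*If $d_1=d_2=0$, then $D_{E_\pi}(\theta,\tilde\theta)\le C$, where $C$ depends only on $\gamma$ and $\Theta$.*

**PROOF.** The terms $g_1,g_2$ in (2.2) have bounded norm in $\mathcal H\otimes\mathcal H$. By (2.6), it suffices to bound $\|Q\|_{E_\pi}$ for $Q=(1-e^{-\lambda u})(1-e^{-\mu v})$.

Put $J(m)=2^m(m+1)^{5/2}$ for real $m\ge0$. A function of $s_m$ extends to a function of $s\in[0,1]$ that is constant on each interval $[s_m,s_m+\ell_m]$ and linear across the gaps. If its values are $c_i$, then by (4.17) the extension has squared $\mathcal H$-norm at most $C\zeta_m^{-1}\sum c_i^2$. So this linear extension has norm at most $CJ(m)$ from $L^2(\nu_\pi)$ to $\mathcal H$. The same is true for functions of $t_m$.

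If $a\le b$, then (4.18) shows that $(s_a,t_b)$ is a function of $t_m$ for some $m\le\max(b,\gamma a+2)$. If $b\le a$, the symmetric statement holds with $s_m$. Hence functions of $(s_a,t_b)$ have a linear extension of norm at most $CJ_{ab}$, where

$$J_{ab}=J(a\vee b)+J(\gamma(a\wedge b)).$$

Let $A_{jk}$ be the set of pairs $(x,x')$ whose $s$-digits first differ at place $j$ and whose $t$-digits first differ at place $k$. Then $Q=\sum_{j,k}Q1_{A_{jk}}$ on $E_\pi\times E_\pi$. The set $A_{jk}$ is empty unless $k\le\pi(j)$ and $j\le\pi(k)$. Its indicator depends only on $(s_j,t_k,s_j',t_k')$, and its $\nu_\pi\otimes\nu_\pi$-measure is at most $4\cdot2^{-M(j,k)}$.

On $A_{jk}$ the sign of $s-s'$ is that of $s_j-s_j'$. Given this sign, $1-e^{-\lambda u}$ is a smooth function of $(s,s')$. Telescoping along the partial sums in both variables gives

$$1-e^{-\lambda u}=\sum_{a,a'\ge j}e_{aa'}(s_a,s'_{a'}),\qquad|e_{aa'}|\le C\ell_a\ell_{a'}/\ell_j .$$

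Indeed, the initial value $e_{jj}$ is $O(\ell_j)$, the first differences are $O(\ell_a)$ or $O(\ell_{a'})$, and the mixed differences are $O(\ell_a\ell_{a'})$. Expand $1-e^{-\mu v}$ in the same way, with indices $b,b'\ge k$.

The resulting term of $Q1_{A_{jk}}$ with indices $a,b,a',b'$ is a function of $(s_a,t_b)$ and $(s'_{a'},t'_{b'})$. Its $L^2(\nu_\pi\otimes\nu_\pi)$-norm is at most

$$C2^{-M(j,k)/2}\,\frac{\ell_a\ell_b\ell_{a'}\ell_{b'}}{\ell_j\ell_k}.$$

Apply to each term the tensor product of the two extension maps. The norm $\|\cdot\|_{E_\pi}$ is subadditive over pointwise convergent series, so (2.6) and (4.18) give

$$\|Q1_{A_{jk}}\|_{E_\pi}\le C\,\frac{2^{-(\gamma-1)(j+k)}}{\ell_j\ell_k}\Big(\sum_{a\ge j,\ b\ge k}\ell_a\ell_bJ_{ab}\Big)^2.\tag{4.19}$$

By symmetry we may assume that $j\le k\le\gamma j+2$. The numbers $\ell_bJ(b)=(b+1)^{-3/2}$ are summable. The sum in (4.19) is therefore at most

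$$2\sum_{a\ge j}\ \sum_{b\ge a\vee k}\ell_a\ell_b\{J(b)+J(\gamma a)\}\le C\ell_j+C\sum_{a\ge j}\ell_aJ(\gamma a)\ell_{a\vee k}\le C\ell_j+C\ell_k^2J(\gamma k).$$

The last step uses $\gamma>1$ for the terms with $a\le k$, and $\gamma<2$ for those with $a>k$. Substitution in (4.19) yields

$$\|Q1_{A_{jk}}\|_{E_\pi}\le C2^{-(\gamma-1)k}+Ck^{-3}2^{-(2-\gamma)(k-j)}.$$

This is summable over $1\le j\le k$. □

**PROOF OF THEOREM 1.** Fix $\Theta$. We claim that there is $\kappa>0$ such that, for every finite set $S$ with $r=\sup_{x\in E}\operatorname{dist}(x,S)\le\kappa$,

$$D_S(\theta,\tilde\theta)\ge r^{-\kappa}\quad\text{whenever }\theta,\tilde\theta\in\Theta\text{ and }|\theta-\tilde\theta|\ge r^\kappa.\tag{4.20}$$

If not, choose a counterexample for each $\kappa=1/k$. Put $L=\log_2(1/r)$ and $n=L/\sqrt k+\sqrt L$. Then $n\to\infty$, $n=o(L)$ and $L/k=o(n)$. In particular $D_S\preceq1$ and $|\theta-\tilde\theta|\succeq1$.

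Choose $\alpha$ strictly between $\alpha_*$ and the dimension of $E$. By Frostman's lemma [Mattila (1995), Theorem 8.8], $E$ carries a probability measure giving mass $O(\varrho^\alpha)$ to all balls of radius $\varrho$. Let $\nu_0$ be its image under a nearest-point map to $S$. For fixed $\rho>0$ we eventually have $r\le2^{-n\rho}$, so every $(\rho,\rho)$-cell has $\nu_0$-mass $O(2^{-n\alpha\rho})$. Lemma 2 therefore gives a profile with $H_0(\rho)\ge\alpha\rho$ for all $\rho$.

Lemma 3 applies for every $\rho>0$, and $\tau(\rho)\ge(\alpha-1)\rho$. Thus $|d_1|+|d_2|\preceq2^{-n\tau/2}$ for every $\tau>0$, and (2.1) gives $|d_3|\succeq1$. Lemma 4 with large $\tau$ now gives (4.12) for every $\rho>0$. This contradicts Lemma 5 and proves (4.20).

Taking $S\subset E$ with $r\to0$ shows that $D_E(\theta,\tilde\theta)=\infty$ whenever $\theta\ne\tilde\theta$. So $E$ is identifying. Under (3.1) we have $r_N^{-\kappa}\ge\log N$ for large $N$, and Lemma 6 applies with $\varepsilon_N=r_N^\kappa$. □

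**PROOF OF THEOREM 2.** Let $\gamma=(1+\sqrt{17})/4$ and $\xi=1+1/\gamma$. Since $2\gamma^2=\gamma+2$,

$$\frac1\xi=2(\gamma-1)=\frac{\alpha_*}2,\qquad\frac1\xi+\frac1{\gamma\xi}=1 .$$

The numbers $\xi$ and $\gamma\xi$ are irrational. By Beatty's theorem, the sequences $\lfloor i\xi\rfloor$ and $\lfloor i\gamma\xi\rfloor$, $i\ge1$, partition the positive integers. Let $\pi$ exchange their $i$th terms for every $i$, and put $E_*=E_\pi$.

Then $\pi(j)\le\gamma(j+1)\le\gamma j+2$. The set $\{1,\dots,j\}$ contains at least $j/\xi-1$ terms of the first sequence. The set $\{\pi(1),\dots,\pi(k)\}$ contains at least $k/\xi-1$ terms of the second. Hence (4.18) holds, and by Lemma 7 the laws are equivalent when $d_1=d_2=0$.

By (4.17), a set of diameter less than $\zeta_m=2^{-m+o(m)}$ has $\nu_\pi$-measure at most $2^{-M(m,m)}\le4\cdot2^{-\alpha_*m}$. The mass distribution principle shows that $E_*$ has dimension at least $\alpha_*$. Since $E_*$ is not identifying, Theorem 1 gives equality.

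Conversely, suppose that the laws are equivalent, so that $D_{E_*}<\infty$. Choose one point of $E_*$ for each value of $(s_m,t_m)$, let $\nu_0$ be uniform on these points, and take $n=m$. By (4.17), a $(1,1)$-cell contains $2^{o(n)}$ of them. So Lemma 2 gives a profile with $H_0(1)\ge\alpha_*>1$. Lemma 3 then forces the constants $d_1$ and $d_2$ to vanish.

The last assertion of the theorem follows by comparing $(\lambda,\mu,\sigma^2)$ with $(c\lambda,c\mu,\sigma^2/c)$. □

## 5. Extensions to well-separated designs

Designs for computer experiments are often chosen to keep their points apart. We now ask how much separation guarantees consistency when nothing else is assumed. Such a hypothesis controls the design at one scale only, whereas Hausdorff dimension controls a set at all scales. The critical value changes accordingly.

**THEOREM 3.** (i) *Let $0<\beta<5/6$, and suppose that for large $N$ the points of $S_N$ are at mutual distances at least $N^{-\beta}$. Then $\hat\theta_N-\theta_0=O(N^{-\kappa})$ a.s. for some $\kappa>0$.*

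(ii) *Every compact set $E\subset[0,1]^2$ whose upper box dimension or packing dimension exceeds $6/5$ is identifying.*

**THEOREM 4.** (i) *There are $c>0$ and designs $S_N$, $N\ge2$, with mutual distances at least $cN^{-5/6}(\log N)^{-5}$, under which none of $\lambda$, $\mu$, $\sigma^2$ has a consistent estimator.*

(ii) *There is a compact set of packing dimension and upper box dimension $6/5$ that is not identifying.*

For comparison, a square lattice has separation of order $N^{-1/2}$, and equally spaced points on a segment have separation of order $N^{-1}$. Our arguments are specific to two inputs, because Lemma 1 concerns graphs. We do not know the critical values for three or more inputs.

**PROOF OF THEOREM 3.** Fix $\Theta$ and $\beta$. We claim that there is $\kappa>0$ such that, for every set $S$ of $N\ge1/\kappa$ points at mutual distances at least $N^{-\beta}$,

$$D_S(\theta,\tilde\theta)\ge N^\kappa\quad\text{whenever }\theta,\tilde\theta\in\Theta\text{ and }|\theta-\tilde\theta|\ge N^{-\kappa}.\tag{5.1}$$

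If not, take counterexamples with $\kappa\to0$, put $n=\beta\log_2N$, and let $\nu_0$ be uniform on $S$. Then $D_S\preceq1$ and $|\theta-\tilde\theta|\succeq1$. A $(1,1)$-cell contains a bounded number of points of $S$, so Lemma 2 gives a profile with $H_0(1)\ge1/\beta>6/5$.

Take $\rho=1$ and write $A_i=H_i(1)$, so that $A_1,A_2\le1$. By Lemma 3 and (2.1), Lemma 4 applies with $\tau=\tau(1)>0$. The Lipschitz property and (4.3) give

$$\psi\le1+A_2-A_0,\qquad\phi\le1+A_1-A_0,\qquad h\le A_1+A_2-A_0.\tag{5.2}$$

If $h\le\tau$, then (4.6) and (5.2) yield

$$5A_0\le2+3A_1+3A_2-2\min(A_1,A_2)\le6 .$$

If $\tau<h$, we may assume by symmetry that $\tau=A_0+H_1(\psi)-A_2$. Since $H_1(\psi)\ge A_1-1+\psi$, (4.6) gives

$$1+2\min(A_1,A_2)+A_0+A_1-A_2\le\psi+2\phi+2h .$$

By (5.2),

$$6A_0\le2+3A_1+4A_2-2\min(A_1,A_2)\le7 .$$

Both cases contradict $A_0>6/5$. This proves (5.1), and (i) follows from Lemma 6.

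Suppose that the upper box dimension of $E$ exceeds $1/\beta>6/5$. For arbitrarily small $r$, the set $E$ then contains $N\ge r^{-1/\beta}$ points at mutual distances at least $r\ge N^{-\beta}$. By (5.1), $D_E(\theta,\tilde\theta)=\infty$ whenever $\theta\ne\tilde\theta$. Packing dimension never exceeds upper box dimension, so (ii) follows. □

**PROOF OF THEOREM 4.** Let $\pi_m$ exchange $4m+i$ with $5m+i$ for $1\le i\le m$, and fix all other integers. Then $\pi_m(j)\le5j/4$. Every involution has $M(j,k)\ge\max(j,k)\ge(j+k)/2$. Hence (4.18) holds with $\gamma=5/4$, and the bound of Lemma 7 is uniform in $m$.

For $\pi_m$ we have $M(5m,5m)=6m$. By (4.17), $E_{\pi_m}$ contains $2^{6m}$ points at mutual distances at least $\zeta_{5m}$. Take $m=\lceil\frac16\log_2N\rceil$, and let $S_N$ consist of $N$ of these points. This design has the stated separation.

For $\tilde\theta=(a\lambda,a\mu,\sigma^2/a)$ with $a\ne1$, the numbers $D_{S_N}(\theta,\tilde\theta)$ are bounded. By (2.7), the Hellinger affinities stay away from zero, so no sequence of tests separates $\theta$ from $\tilde\theta$ with errors tending to zero. A consistent estimator of any one coordinate would give such tests. This proves (i).

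For (ii), let $\pi$ perform the exchanges of $\pi_m$ for all $m=1,2,4,8,\dots$. They involve disjoint sets of integers. Again (4.18) holds with $\gamma=5/4$, so $E_\pi$ is not identifying. For these $m$, every ball of radius $\zeta_{5m}/3$ has $\nu_\pi$-measure at most $2^{-6m}$. The upper local dimension of $\nu_\pi$ is therefore at least $6/5$ at every point of $E_\pi$. This implies that $E_\pi$ has packing dimension at least $6/5$ [Falconer (1997), Proposition 2.3]. By Theorem 3(ii), its packing and upper box dimensions both equal $6/5$. □

## REFERENCES

ANDERES, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.* **38** 870–893.

AWERBUCH, B. (1985). Complexity of network synchronization. *J. Assoc. Comput. Mach.* **32** 804–823.

BARAN, S. and STEHLÍK, M. (2015). Optimal designs for parameters of shifted Ornstein–Uhlenbeck sheets measured on monotonic sets. *Statist. Probab. Lett.* **99** 114–124.

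CASTRUCCIO, S. (2026a). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

CASTRUCCIO, S. (2026b). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

EDMONDS, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* 69–87. Gordon and Breach, New York.

FALCONER, K. (1997). *Techniques in Fractal Geometry*. Wiley, Chichester.

GOLDREICH, O., KARLOFF, H., SCHULMAN, L. J. and TREVISAN, L. (2006). Lower bounds for linear locally decodable codes and private information retrieval. *Comput. Complexity* **15** 263–296.

IBRAGIMOV, I. A. and ROZANOV, Y. A. (1978). *Gaussian Random Processes*. Springer, New York.

KEEVASH, P., MUBAYI, D., SUDAKOV, B. and VERSTRAËTE, J. (2007). Rainbow Turán problems. *Combin. Probab. Comput.* **16** 109–126.

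KELETI, T. and SHMERKIN, P. (2019). New bounds on the dimensions of planar distance sets. *Geom. Funct. Anal.* **29** 1886–1948.

LOH, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Ann. Statist.* **33** 2344–2394.

MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press.

PILLAI, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

SACKS, J., WELCH, W. J., MITCHELL, T. J. and WYNN, H. P. (1989). Design and analysis of computer experiments. *Statist. Sci.* **4** 409–435.

STERNFELD, Y. (1989). Hilbert's 13th problem and dimension. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1376** 1–49. Springer, Berlin.

VAN DER VAART, A. (1996). Maximum likelihood estimation under a spatial sampling scheme. *Ann. Statist.* **24** 2049–2057.

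YING, Z. (1991). Asymptotic properties of a maximum likelihood estimator with data from a Gaussian process. *J. Multivariate Anal.* **36** 280–296.

YING, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21** 1567–1590.

ZHANG, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99** 250–261.
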